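# A second-moment proof of the large-sample theory of kernel-based covariate functional balancing

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The balancing weights of Wong & Chan (2018) give a root-$N$ consistent estimator of a mean potential outcome, and an efficient one after regression adjustment. The original proofs rest on metric entropy, a weighted empirical process inequality and a specially constructed central limit theorem. We show that Chebyshev's inequality for one quadratic form, together with the classical limit theorems, is enough. The argument also removes the restriction linking smoothness and dimension. One assertion in the original efficiency theorem, a bound on the limit of the variances, is false without an integrability condition; we give a counterexample and identify the missing condition.

*Some key words*: Average treatment effect; Chebyshev's inequality; Effective dimension; Reproducing-kernel Hilbert space.

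## 1. INTRODUCTION

Weighting methods adjust for confounding by making the treated individuals resemble the whole sample. Wong & Chan (2018) chose the weights to control imbalance over a reproducing-kernel Hilbert space. Their Theorems 1 and 2 give root-$N$ consistency with no smoothness of the propensity score, and their Theorem 3 concerns the efficiency of a regression-adjusted estimator. The central step is to show that the true inverse propensities make the balancing criterion small. For this they combined the entropy estimate of Birman & Solomyak (1967) with Lemma 8.4 of van de Geer (2000), which depends on chaining and peeling, and then analysed several cases for each conclusion. Entropy conditions persist in recent extensions, such as that of Kim & Wang (arXiv:2606.17308).

We bound the expectation of the criterion directly. The criterion can exceed a level $t$ only if a certain quadratic form exceeds one. The mean of this form is controlled by a trace, and its variance by minus the derivative of the same trace with respect to $t$. Chebyshev's tail bound can therefore be integrated exactly. Theorems 1 and 2, including their moment assertions, follow in a few lines. The same bound reduces Theorem 3 to the central limit theorem for independent and identically distributed variables. No lemma of the original paper and no result from empirical process theory is used.

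## 2. SECOND-MOMENT ANALYSIS OF FUNCTIONAL BALANCING

### 2·1. *Preliminaries*

Let $\{T_i,X_i,Y_i(1)\}$ $(i=1,\ldots,N)$ be independent copies of a treatment indicator $T$, a covariate $X\in[0,1]^d$ and a square-integrable potential outcome $Y(1)$, with $T$ and $Y(1)$ independent given $X$. The observed outcome $Y_i$ equals $Y_i(1)$ when $T_i=1$. The target is $\mu=E\{Y(1)\}$; the control arm is handled symmetrically. Put
$$
\pi(x)=\mathrm{pr}(T=1\mid X=x),\quad m(x)=E\{Y(1)\mid X=x\},\quad \varepsilon_i=Y_i(1)-m(X_i),\quad V=E\{1/\pi(X)\}.
$$
For vectors, write $\langle a,b\rangle_N=N^{-1}\sum_i a_ib_i$ and $\|a\|_N^2=\langle a,a\rangle_N$. In such expressions a function stands for its values at $X_1,\ldots,X_N$, and products such as $Tw$ are componentwise. For any weights $w$,
$$
\langle Tw,Y\rangle_N-\mu=\langle Tw-1,m\rangle_N+\langle Tw,\varepsilon\rangle_N+\langle 1,m-\mu\rangle_N. \tag{1}
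$$

Let $\mathcal H$, with reproducing kernel $K$, be the $d$-fold tensor product of the Sobolev space of integer order $\ell\ge1$ on $[0,1]$ with squared norm
$$
\sum_{k=0}^{\ell-1}\Big\{\int_0^1 f^{(k)}(x)\,dx\Big\}^2+\int_0^1\{f^{(\ell)}(x)\}^2\,dx .
$$
This is the space for which the original theorems are stated. It contains all polynomials, and $\|1\|_{\mathcal H}=1$.

### 2·2. *Construction of the weights*

Define $S_N(w,u)=\langle Tw-1,u\rangle_N^2$ and $V_N(w)=\|Tw\|_N^2$. For nonrandom $\lambda_1>0$ and $\lambda_2\ge0$, the weights $\widehat w$ minimize
$$
\Phi(Tw-1)+\lambda_2V_N(w),\qquad \Phi(a)=\sup_{u\in\mathcal H:\,\|u\|_N=1}\big\{\langle a,u\rangle_N^2-\lambda_1\|u\|_{\mathcal H}^2\big\}, \tag{2}
$$
over $w\ge1$. The weights $\widetilde w$ minimize (2) over $1\le w\le BN^{1/3}$, for a constant $B>0$.

Several papers study related weights. Kallus (2020) and Hirshberg et al. (arXiv:1901.10296) considered the largest imbalance over the unit ball of a function space. In a Hilbert space the square of that imbalance is itself a quadratic form, whereas the normalization by $\|u\|_N$ makes $\Phi$ a largest eigenvalue. Like Kallus (2020) and Wong & Chan (2018), we start by comparing the minimizer with $w^*=1/\pi$. Hirshberg & Wager (2021) proved efficiency for a related criterion under Donsker conditions, by showing that the weights converge to $w^*$ in empirical mean square. Son et al. (arXiv:2601.06782) established such convergence for (2) with $\lambda_1\asymp N^{-1}$. We borrow this route to normality in §2·5.

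### 2·3. *A finite-dimensional bound*

Call $\theta$ admissible if $1/(2\ell)<\theta<1$, or if $d=1$ and $\theta=1/(2\ell)$. Write $x_+=\max(x,0)$ and
$$
\rho_N=(N\lambda_1^{\theta})^{-1/(1-\theta)}.
$$
All the asymptotic results below come from the following inequality.

PROPOSITION 1. *Fix $X_1,\ldots,X_N$ and an admissible $\theta$. Let $\delta_1,\ldots,\delta_N$ be independent, with mean zero and $|\delta_i|\le b$. There is a constant $A$, depending only on $b,d,\ell$ and $\theta$, such that*
$$
E[\{\Phi(\delta)-t\}_+]\le\frac{4b^2}{N}\Big(\frac{A\rho_N}{t}\Big)^{1-\theta}\qquad(t\ge A\rho_N). \tag{3}
$$
*In particular, $E\{\Phi(\delta)_+\}\le A\rho_N+4b^2/N$.*

The ingredients have precedents. The trace in the proof is a rescaled effective dimension, which Zhang (2005) and Caponnetto & De Vito (2007) used in place of covering numbers in kernel regression. The quadratic form is that of the secular equation for a rank-one update (Golub, 1973), which Wong & Chan (2018) used for computation. Srivastava & Vershynin (2013), building on Batson et al. (2012), used such forms to bound the expected movement of a spectral edge under a random rank-one update.

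### 2·4. *Theoretical properties*

We keep the original numbering of assumptions and theorems.

*Assumption* 1. For some finite $C$, $\pi(x)\ge 1/C$ at every $x$.

*Assumption* 2. The dimension and smoothness satisfy $d<2\ell$.

*Assumption* 3. The space $\mathcal H$ contains $m$.

*Assumption* 4. The vector $\varepsilon$ is independent of all the $T_i$ and $X_i$, and has uncorrelated components with mean zero and variances $\sigma_i^2\le\sigma^2$.

Assumption 2 is listed only for comparison. It makes $\theta=d/(2\ell)$ admissible, but $\theta=2/3$ is admissible for every $d$ and $\ell$.

THEOREM 1. *Under Assumptions* 1 *and* 3, *let $\lambda_1\asymp N^{-1}$ and $\lambda_2=O(N^{-1})$. Then $S_N(\widehat w,m)=O_p(N^{-1})\|m\|_N^2$ and $\sup_N E\{NS_N(\widehat w,m)\}<\infty$. If also $\lambda_2\asymp N^{-1}$, then $\sup_NE\{V_N(\widehat w)\}<\infty$, and hence $V_N(\widehat w)=O_p(1)$.*

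THEOREM 2. *Under Assumptions* 1, 3 *and* 4, *let $\lambda_1\asymp\lambda_2\asymp N^{-1}$. Then*
$$
E\Big\{\Big(\frac1N\sum_{i=1}^NT_i\widehat w_iY_i-\mu\Big)^2\Big\}=O(N^{-1}).
$$
*Thus the estimation error is $O_p(N^{-1/2})$, and $N^{1/2}$ times the error has bounded variance.*

These statements contain the original ones. They also allow $d=10$ and $\ell=2$, the values in the original simulations, which Assumption 2 excludes. The weak dependence of tensor product spaces on dimension is familiar in regression (Lin, 2000).

### 2·5. *Efficiency of the modified estimator*

Let $\widehat m$ be an estimator of $m$, possibly computed from the same data, and put $h=m-\widehat m$. With $F,G_1,\ldots,G_N$ independent standard normal variables, independent of the data, define
$$
\begin{aligned}
J_N&=N^{1/2}\{\langle T\widetilde w,Y-\widehat m\rangle_N+\langle1,\widehat m\rangle_N-\mu\},\\
J_N^*&=[\mathrm{var}\{m(X)\}]^{1/2}F+\sigma N^{-1/2}\sum_{i=1}^NT_i\widetilde w_iG_i .
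\end{aligned}
$$
Denote their characteristic functions by $\psi_N$ and $\psi_N^*$. When $\sigma_i^2\equiv\sigma^2$, the semiparametric efficiency bound is $\Sigma=\mathrm{var}\{m(X)\}+\sigma^2V$ (Hahn, 1998).

THEOREM 3. *Let Assumptions* 1 *and* 4 *hold with $\sigma_i^2\equiv\sigma^2$, and suppose that for some admissible $\theta$,*
$$
\lambda_1=o(N^{-1}),\qquad \rho_N=o(\lambda_2). \tag{4}
$$
*Suppose also that $h\in\mathcal H$, $\|h\|_{\mathcal H}=O_p(1)$ and $\lambda_2\|h\|_N^2=o_p(N^{-1})$.*

(i) *The function $\psi_N^*$ is twice differentiable, and $\psi_N(t)-\psi_N^*(t)\to0$ for all real $t$. The sequence $J_N$ is tight, and each of its limit laws is normal with mean zero and variance at most $\Sigma$. If $\lambda_2\to0$, then $J_N\to\mathcal N(0,\Sigma)$ in distribution.*

(ii) *If the variables $NS_N(\widetilde w,h)$ are uniformly integrable from some index onwards, then*
$$
\limsup_N\mathrm{var}(J_N)\le\Sigma. \tag{5}
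$$
*When $\lambda_2\to0$, this integrability condition is also necessary for* (5). *It holds if $\|h\|_N$ is bounded by a constant, $E(\|h\|_{\mathcal H}^2)=O(1)$ and $\lambda_2E(\|h\|_N^2)=o(N^{-1})$.*

COROLLARY 1. *In the setting of Theorem* 3, *with $\sigma>0$,*
$$
N^{1/2}\{\sigma^2V_N(\widetilde w)\}^{-1/2}\{\langle T\widetilde w,Y-\widehat m\rangle_N+\langle1,\widehat m-m\rangle_N\}\to\mathcal N(0,1)
$$
*in distribution.*

*Remark* 1. Under Assumption 2, take $\theta=d/(2\ell)$. Then $\rho_N=o(\lambda_2)$ is exactly the original condition $\lambda_1^{-1}=o\{\lambda_2^{(2\ell-d)/d}N^{2\ell/d}\}$, so the original hypotheses imply ours. Wong & Chan (2018) asserted (5) without an integrability condition. This is the only assertion of their three theorems that we do not recover as printed, and §3 shows that it is false in that form. Efficiency in the usual sense, that of the limit law, needs no extra condition.

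*Remark* 2. We do not use the partially conditional central limit theorem, Theorem S1, of Wong & Chan (2018). It needs a further hypothesis, since a random conditional variance may depend on the unconditioned sum. For example, with $g=1+I(F>0)$, the variable $F+gG_1$ has third moment $3E(Fg^2)>0$, but becomes symmetric when its first summand is replaced by an independent copy. Convergence of the weights rules out such dependence in the limit.

## 3. A COUNTEREXAMPLE

Hypotheses that hold in probability place no restriction on $\widehat m$ on rare events. Take $d=\ell=1$, $X$ uniform, $\pi\equiv1/2$, $m\equiv0$ and standard normal errors. Let $\lambda_1=N^{-5/4}$ and $\lambda_2=N^{-1/2}$, so that (4) holds with $\theta=1/2$ and $\rho_N=N^{-3/4}$. Let $\mathcal E_N$ be the event that the first individual is the only one treated, and let $\widehat m$ be the constant function $2^NI(\mathcal E_N)$.

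Since $h=0$ with probability $1-2^{-N}$, every hypothesis of the original Theorem 3 holds. However, $E(J_N\mid\mathcal E_N^{\mathrm c})=0$, while for large $N$ the bound $\widetilde w_1\le BN^{1/3}$ gives
$$
E(J_N\mid\mathcal E_N)=N^{1/2}2^NE(1-\widetilde w_1/N\mid\mathcal E_N)\ge N^{1/2}2^{N-1}.
$$
Hence $\mathrm{var}(J_N)\ge2^{-N}(1-2^{-N})N4^{N-1}\to\infty$.

## SUPPLEMENTARY MATERIAL

Complete proofs of Proposition 1, Theorems 1–3 and Corollary 1 follow the references.

---

## S1. PROOFS

### S1·1. *Proof of Proposition* 1

Let $M$ be the matrix with entries $K(X_i,X_j)/N$. For $t>0$, define
$$
R_t=M(tM+\lambda_1I)^{-1},\qquad D(t)=\mathrm{tr}(R_t),\qquad Q_t=\langle\delta,R_t\delta\rangle_N .
$$
Diagonalizing $M$ shows that $R_t$ is symmetric positive semidefinite and that $D'(t)=-\mathrm{tr}(R_t^2)$.

*Step* 1: *reduction to $Q_t$.* Projecting $u$ onto the span of the $K(X_j,\cdot)$ preserves its values at the $X_i$ and does not increase $\|u\|_{\mathcal H}$. In the definition of $\Phi$ we may therefore take $u=N^{-1}\sum_j\alpha_jK(X_j,\cdot)$. This function has values $M\alpha$ and squared norm $\langle\alpha,M\alpha\rangle_N$. With $\beta=(tM+\lambda_1I)\alpha$, the Cauchy–Schwarz inequality gives
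$$
\langle\delta,u\rangle_N^2=\langle\delta,R_t\beta\rangle_N^2\le Q_t\langle\beta,R_t\beta\rangle_N=Q_t\,(t\|u\|_N^2+\lambda_1\|u\|_{\mathcal H}^2).
$$
Thus $Q_t\le1$ implies $\Phi(\delta)\le t$.

*Step* 2: *Chebyshev's inequality.* The products $\delta_i\delta_j$ $(i\le j)$ are pairwise uncorrelated, with variances at most $b^4$. Hence
$$
E(Q_t)\le\frac{b^2D(t)}{N},\qquad \mathrm{var}(Q_t)\le\frac{2b^4\,\mathrm{tr}(R_t^2)}{N^2}=-\frac{2b^4D'(t)}{N^2}.
$$
Suppose that $b^2D(t)/N\le1/2$. Since $D$ decreases, $E(Q_s)\le1/2$ for all $s\ge t$, and so
$$
E[\{\Phi(\delta)-t\}_+]\le\int_t^\infty\mathrm{pr}(Q_s>1)\,ds\le4\int_t^\infty\mathrm{var}(Q_s)\,ds\le\frac{8b^4D(t)}{N^2}. \tag{S1}
$$

*Step* 3: *the trace.* We use the classical Fourier basis of spline theory (Wahba, 1990). The functions $2^{1/2}\omega^{-\ell}\cos(\omega x)$ and $2^{1/2}\omega^{-\ell}\sin(\omega x)$, at the frequencies $\omega=2\pi,4\pi,\ldots$, are orthonormal in the univariate Sobolev space. A function orthogonal to all of them has constant $\ell$th derivative, so $\ell+1$ polynomials complete them to an orthonormal basis. Listing the polynomials first and taking products, we obtain an orthonormal basis $\{\phi_k:k\in\{1,2,\ldots\}^d\}$ of $\mathcal H$ with
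$$
\|\phi_k\|_\infty^2\le A_1(k_1\cdots k_d)^{-2\ell},
$$
where $A_1$ depends only on $d$ and $\ell$. As $K(x,y)=\sum_k\phi_k(x)\phi_k(y)$, the kernel is bounded, and so is each member of $\mathcal H$.

We also have $M=\sum_kg_kg_k^{\mathrm T}$, where $g_k$ has entries $N^{-1/2}\phi_k(X_i)$. Since $M-g_kg_k^{\mathrm T}$ is positive semidefinite,
$$
D(t)=\sum_kg_k^{\mathrm T}(tM+\lambda_1I)^{-1}g_k\le\sum_k\frac{g_k^{\mathrm T}g_k}{t\,g_k^{\mathrm T}g_k+\lambda_1}\le\frac1t\sum_k\min\Big\{1,\frac{A_1t}{\lambda_1}(k_1\cdots k_d)^{-2\ell}\Big\}.
$$
If $1/(2\ell)<\theta<1$, use $\min(1,x)\le x^\theta$ and $\sum_jj^{-2\ell\theta}<\infty$. If $d=1$ and $\theta=1/(2\ell)$, bound the last sum by the corresponding integral over $(0,\infty)$, which equals $(A_1t/\lambda_1)^\theta/(1-\theta)$. In either case, for a constant $A_2$ depending only on $d,\ell$ and $\theta$,
$$
D(t)\le A_2t^{\theta-1}\lambda_1^{-\theta}=A_2N(\rho_N/t)^{1-\theta}.
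$$
Choose $A$ so that $A^{1-\theta}=2b^2A_2$. Then (S1) applies whenever $t\ge A\rho_N$, and gives (3). □

### S1·2. *Proof of Theorems* 1 *and* 2

Put $\Delta_N=\Phi(Tw^*-1)_+$ and $L_N=\Delta_N+\lambda_2V_N(w^*)$. Given the covariates, the components of $Tw^*-1$ are independent, centred and bounded by $C$. Proposition 1 and a direct calculation give
$$
E(\Delta_N)\le A\rho_N+4C^2/N,\qquad E\{V_N(w^*)\}=V. \tag{S2}
$$
Since $w^*$ is feasible, $\Phi(T\widehat w-1)+\lambda_2V_N(\widehat w)\le L_N$. Evaluating the supremum in $\Phi$ at $u/\|u\|_N$, and then at the constant function 1, yields
$$
S_N(\widehat w,u)\le\lambda_1\|u\|_{\mathcal H}^2+L_N\|u\|_N^2\quad(u\in\mathcal H),\qquad \lambda_2V_N(\widehat w)\le\lambda_1+L_N. \tag{S3}
$$
The first inequality is trivial when $\|u\|_N=0$.

*Proof of Theorem* 1. Take $\theta=2/3$. Then $\rho_N\asymp N^{-1}$, so $E(L_N)=O(N^{-1})$. As $m$ is bounded, taking expectations in (S3) gives both moment bounds. If $E\{m(X)^2\}>0$, then $\|m\|_N^2$ converges in probability to this positive constant, and Markov's inequality gives $S_N(\widehat w,m)=O_p(N^{-1})\|m\|_N^2$. Otherwise both sides vanish almost surely. □

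*Proof of Theorem* 2. The weights depend only on the treatments and covariates. The three terms on the right of (1) therefore have second moments at most $E\{S_N(\widehat w,m)\}$, $\sigma^2E\{V_N(\widehat w)\}/N$ and $\mathrm{var}\{m(X)\}/N$. Each is $O(N^{-1})$ by Theorem 1. □

### S1·3. *Proof of Theorem* 3 *and Corollary* 1

Take $N$ so large that $BN^{1/3}\ge C$. Then $w^*$ remains feasible, and (S3) holds for $\widetilde w$. By (4), $N\rho_N=(N\lambda_1)^{-\theta/(1-\theta)}\to\infty$, so $\lambda_1$, $N^{-1}$ and $\rho_N$ are all $o(\lambda_2)$. Hence (S2), (S3) and the law of large numbers give
$$
L_N=O_p(\lambda_2),\qquad V_N(\widetilde w)\le V+o_p(1),\qquad E\{V_N(\widetilde w)\}\le V+o(1). \tag{S4}
$$

LEMMA S1. *Under Assumption* 1 *and* (4), *suppose that $\lambda_2\to c\in[0,\infty]$ along a subsequence. Put $w_c=\max\{1,1/(\pi+c)\}$. Then $\|T(\widetilde w-w_c)\|_N=o_p(1)$ along that subsequence.*

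*Proof of Lemma* S1 *for $c=0$.* Here $w_0=w^*$. Put $a=T\widetilde w-1$. By (S3) and (S4), $\|a\|_N=O_p(1)$, and $\langle a,u\rangle_N=o_p(1)$ for each polynomial $u$. For any bounded measurable $f$,
$$
|\langle a,f-u\rangle_N|\le\|a\|_N\|f-u\|_N,\qquad \|f-u\|_N^2=E[\{f(X)-u(X)\}^2]+o_p(1). \tag{S5}
$$
The expectation can be made arbitrarily small, because polynomials are dense in $L^2$ of every Borel probability measure on $[0,1]^d$. Taking $f=w^*$ shows that $\langle a,w^*\rangle_N=o_p(1)$, that is, $\langle T\widetilde w,w^*\rangle_N=V+o_p(1)$. By (S4),
$$
\|T(\widetilde w-w^*)\|_N^2=V_N(\widetilde w)-2\langle T\widetilde w,w^*\rangle_N+V_N(w^*)\le o_p(1).\qquad\square
$$

The case $c>0$ arises in Theorem 3 only when $\|h\|_N=o_p(N^{-1/2})$ along the subsequence, which is faster than the parametric rate. The original statement allows this, so we treat it in §S1·4.

*Proof of Theorem* 3(i) *and Corollary* 1. Write $J_N=U_N+Z_N$, where
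$$
U_N=N^{1/2}\langle T\widetilde w-1,h\rangle_N,\qquad Z_N=N^{-1/2}\sum_{i=1}^N\{m(X_i)-\mu+T_i\widetilde w_i\varepsilon_i\}.
$$
Inequality (S3) holds for all $u$ simultaneously, and so applies to the random function $h$:
$$
U_N^2=NS_N(\widetilde w,h)\le N\lambda_1\|h\|_{\mathcal H}^2+NL_N\|h\|_N^2=o_p(1). \tag{S6}
$$

Every subsequence has a further subsequence on which $\lambda_2\to c\in[0,\infty]$, and it suffices to argue along that one. Given the treatments and covariates, $N^{1/2}\langle T(\widetilde w-w_c),\varepsilon\rangle_N$ has mean zero and variance $\sigma^2\|T(\widetilde w-w_c)\|_N^2$. It is therefore $o_p(1)$ by Lemma S1, and
$$
J_N=N^{-1/2}\sum_{i=1}^N\{m(X_i)-\mu+T_iw_c(X_i)\varepsilon_i\}+o_p(1).
$$
The summands are independent and identically distributed, with mean zero and variance $\Sigma_c=\mathrm{var}\{m(X)\}+\sigma^2v_c$, where $v_c=E\{\pi(X)w_c(X)^2\}$. Hence $J_N\to\mathcal N(0,\Sigma_c)$ in distribution. Since $1\le w_c\le w^*$, we have $0<v_c\le V$, and $v_0=V$.

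Lemma S1 also gives $V_N(\widetilde w)\to v_c$ in probability. By bounded convergence,
$$
\psi_N^*(t)=E\exp\big(-t^2[\mathrm{var}\{m(X)\}+\sigma^2V_N(\widetilde w)]/2\big)\to\exp(-t^2\Sigma_c/2),
$$
which is also the limit of $\psi_N(t)$. The function $\psi_N^*$ is twice differentiable because $J_N^*$ has a finite second moment. This proves (i). Omitting the terms $m(X_i)-\mu$ and applying Slutsky's theorem proves Corollary 1. □

*Proof of Theorem* 3(ii). By (S4),
$$
E(Z_N^2)=\mathrm{var}\{m(X)\}+\sigma^2E\{V_N(\widetilde w)\}\le\Sigma+o(1).
$$
If $U_N^2$ is uniformly integrable, then (S6) gives $E(U_N^2)\to0$, and (5) follows.

Conversely, suppose that (5) holds and $\lambda_2\to0$. Both $J_N$ and $Z_N$ converge in distribution to $\mathcal N(0,\Sigma)$. Tightness and (5) imply that $E(J_N)$, and hence $E(J_N^2)$, is eventually bounded. Therefore $E(J_N)\to0$ and $E(J_N^2)\le\Sigma+o(1)$. By Fatou's lemma, the second moments of $J_N$ and $Z_N$ converge to that of their limit law. Thus $J_N^2$ and $Z_N^2$ are uniformly integrable from some index onwards, and so is $U_N^2\le2J_N^2+2Z_N^2$.

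For the sufficient condition, insert $L_N\le(1+C^2)\lambda_2+(\Delta_N-\lambda_2)_+$ into (S6). Inequality (3) with $t=\lambda_2$ gives $NE\{(\Delta_N-\lambda_2)_+\}\to0$. The three conditions on $h$ then yield $E(U_N^2)\to0$, which implies the required uniform integrability. □

### S1·4. *Proof of Lemma* S1 *for $c>0$*

If $c=\infty$, compare $\widetilde w$ with $w_\infty=1$ in (2). Since $\Phi(T-1)\le1$, $\Phi\ge-\lambda_1$ and $\widetilde w\ge1$,
$$
\|T(\widetilde w-1)\|_N^2\le V_N(\widetilde w)-V_N(1)\le(1+\lambda_1)/\lambda_2\to0 .
$$

Now let $0<c<\infty$, so that $\rho_N\to0$. Put $e=T(\widetilde w-w_c)$, $\delta=(T-\pi)w_c$ and $r=1-\pi w_c$. Then $Tw_c-1=\delta-r$ and $a=T\widetilde w-1=e+\delta-r$, and $\|a\|_N$ and $\|e\|_N$ are $O_p(1)$ by (S4).

For any $\eta>0$, the inequality $(x+y)^2\le(1+\eta)x^2+(1+\eta^{-1})y^2$ gives
$$
\Phi(\delta-r)\le(1+\eta)\|r\|_N^2+\Phi\{(1+\eta^{-1})^{1/2}\delta\}.
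$$
Proposition 1, applied given the covariates, shows that the positive part of the last term is $o_p(1)$. As $\eta$ is arbitrary and $0\le r\le1$, we obtain $\Phi(\delta-r)\le\|r\|_N^2+o_p(1)$.

For a polynomial $u$ with $E\{u(X)^2\}>0$, we have, with probability tending to one,
$$
\Phi(a)\ge\frac{\langle a,u\rangle_N^2-\lambda_1\|u\|_{\mathcal H}^2}{\|u\|_N^2}\ge-2\langle a,u\rangle_N-\|u\|_N^2-o_p(1).
$$
Such polynomials are still dense in $L^2$, so (S5) lets us replace $u$ by $r$ in the last expression. Since $\langle\delta,r\rangle_N=o_p(1)$, this gives $\Phi(a)\ge\|r\|_N^2-2\langle e,r\rangle_N-o_p(1)$.

Comparing $\widetilde w$ with the feasible weights $w_c$ in (2) now yields
$$
\begin{aligned}
0&\ge\Phi(a)-\Phi(\delta-r)+\lambda_2(\|e\|_N^2+2\langle e,w_c\rangle_N)\\
&\ge c\|e\|_N^2+2\langle e,cw_c-r\rangle_N-o_p(1).
\end{aligned}
$$
Finally, $cw_c-r=(\pi+c-1)_+$ is nonnegative. Where it is positive we have $w_c=1$, and so $e\ge0$. The last inner product is therefore nonnegative, and $\|e\|_N=o_p(1)$. □
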